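# Tractable Route Distributions: From Fixed Hierarchies to All Routes of Bounded Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical maps make distributions over routes tractable, at the price of giving probability zero to every route that re-enters a region. We ask which routes a tractable model can afford to keep. A route has *stretch* at most $\alpha$ if each of its sub-routes is at most $\alpha$ times as long as a shortest path between the same endpoints. We show that on every map, and for all constants $\alpha\ge1$ and $\varepsilon>0$, one can compile a deterministic and decomposable circuit of polynomial size that contains every route of stretch at most $\alpha$, and contains only simple routes of stretch at most $(1+\varepsilon)\alpha$. No assumption is made on treewidth, planarity or dimension. The exponent is linear in $\alpha$, which is optimal. In contrast, we show that on a grid with $n$ nodes, any Probabilistic Sentential Decision Diagram (PSDD) over simple routes needs size $2^{\Omega(n^{1/4})}$ to keep even the routes of stretch $1.01$. As applications, we obtain a deterministic approximation scheme for subcritical logit models over *all* simple routes, and a learning algorithm with a guarantee on test likelihood.

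## 1 Introduction

A distribution over the routes on a map is a basic example of a structured probability space. Ideally, one would compile the simple routes into a circuit, learn its parameters from data, and answer queries exactly. This is out of reach in general, as counting simple paths is #P-complete (Valiant 1979). Exact compilers have bounds that are exponential in a width parameter of the map (Nishino et al. 2017).

Scalable approaches therefore change the set of routes. *Hierarchical maps* partition the map recursively and forbid a route from entering a region twice (Choi, Shen, and Darwiche 2017). Shen et al. (2019) proved that binary hierarchical maps have PSDDs of polynomial size, and proposed learning the hierarchy so that few routes are lost. Even so, their learned hierarchies gave probability zero to about a third of the routes in their taxi data, which also made test likelihood hard to use. Yang, Liang, and Meel (2023) instead relax the encoding, admitting a path together with disjoint cycles, without a polynomial size guarantee. In transportation science, one similarly restricts to an acyclic sub-network (Dial 1971) or admits walks with loops (Fosgerau, Frejinger, and Karlström 2013).

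This leaves open whether a model can be of polynomial size, contain only simple routes, and still contain *every reasonable route*. To make "reasonable" precise, we use the uniformly bounded stretch criterion from route planning (Abraham et al. 2013), which does not refer to any hierarchy. Routes of bounded stretch may move away from their destination, take detours at all scales at once, and cross a given boundary many times.

In this paper, we answer this question for all maps. Deterministic and decomposable circuits can meet all three requirements (Theorem 1), with an exponent that is optimal up to a constant factor (Theorem 5). PSDDs cannot, however their hierarchy is learned (Theorem 4). To our knowledge, no such polynomial compilation was previously known, even for grids. Our results concern worst-case complexity. The constant in our exponent is large, and we report no experiments.

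We proceed as follows. Section 2 reviews routes and circuits, and Section 3 presents the compilation algorithm. Section 4 treats logit models over all simple routes, and Section 5 treats learning. We give lower bounds in Section 6 and close in Section 7. The main proofs appear in the appendices.

## 2 Routes and Circuits

A *map* is a connected undirected graph $G=(V,E)$, possibly with parallel edges, with positive rational edge lengths $\ell$. Let $d$ be its shortest-path distance, $n=|V|$, and $\Delta$ the ratio of the longest edge to the shortest. The *size* of the map is $N=|V|+|E|+\lceil\log_2\Delta\rceil$.

A *route* is a simple path with at least one edge. We identify it with its set of edges, and hence with an instantiation of one Boolean variable per edge.

**Definition 1 (Stretch)** *A walk through nodes $v_0,\ldots,v_h$ has stretch at most $\alpha$ iff, for all $i<k$, its portion from $v_i$ to $v_k$ has length at most $\alpha\, d(v_i,v_k)$. We write $\mathcal R_\alpha$ for the set of routes of stretch at most $\alpha$.*

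A walk of finite stretch cannot repeat a node. The set $\mathcal R_1$ consists of the shortest paths, and every route belongs to some $\mathcal R_\alpha$.

### Circuits

A *circuit* is built from literals, and-gates and or-gates. Its size $|C|$ is its number of wires, and its *models* are its satisfying instantiations. A circuit is:

- *decomposable* if the inputs of each and-gate mention disjoint variables;
- *deterministic* if the inputs of each or-gate are mutually exclusive;
- *smooth* if the inputs of each or-gate mention the same variables.

See (Darwiche and Marquis 2002). A decomposable circuit is *structured* if all its and-gates split their variables according to one binary tree over the variables, called a *vtree*. The support of a PSDD is represented by a structured circuit of no greater size (Kisa et al. 2014).

**Definition 2 (Route Circuit)** *A route circuit is a smooth, deterministic and decomposable circuit over all edge variables, each of whose models is a route.*

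A *certificate* of a model is obtained by descending from the output to all inputs of each and-gate reached, and to one true input of each or-gate reached. In a route circuit it is unique. Placing a distribution on the inputs of each or-gate gives a distribution over routes, where the probability of a route is the product of the parameters on its certificate. Marginals, conditional samples and most probable explanations (MPEs) then take a number of operations linear in $|C|$.

We also use context-free grammars. A grammar is *acyclic* if no nonterminal derives a string containing itself, and *unambiguous* if each of its words has one parse tree.

## 3 Compiling Routes to Circuits

Our main result is the following.

**Theorem 1** *For every map of size $N$, every $\alpha\ge1$ and every $0<\varepsilon\le1$, there is a route circuit of size $(N/\varepsilon)^{O(\alpha/\varepsilon)}$ whose set of models $\mathcal F$ satisfies*
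$$\mathcal R_\alpha\subseteq\mathcal F\subseteq\mathcal R_{(1+\varepsilon)\alpha}.$$
*It can be constructed deterministically, in time polynomial in this bound and in the length of the input.*

The circuit has one sub-circuit for each pair of endpoints. Hence, finding the most likely completion of a trip, given its source, destination and first half, is an exact MPE query.

Our algorithm builds its hierarchy over the *time along a route*. It has three steps:

1. cut the time axis recursively into intervals, and label each interval with a landmark near that part of the route;
2. enforce the stretch bound by comparing, at each level, the landmarks of intervals that are $O(\alpha/\varepsilon)$ positions apart;
3. turn the resulting labeled trees into a grammar, and the grammar into a circuit.

Step (3) is the difficult one. Before two parts of a route can be chosen independently, the labels around the splitting point must be fixed on every level. Even with unit lengths and fixed $\varepsilon$, this involves $O(\alpha\log n)$ landmarks, so direct enumeration gives only $n^{O(\alpha\log n)}$. We remove the logarithm by choosing both the landmarks and the splitting points with care. Throughout, $K=16$.

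### Finding Landmarks

**Proposition 1** *For any metric $d$ on a set $V$ of $n$ points, one can construct sets $Y_0=V,Y_1,Y_2,\ldots\subseteq V$, maps $f_j:V\to Y_j$, weights $\omega_j:Y_j\to[1,n^2]$, and a relation "$z$ is below $y$" between $Y_{j-1}$ and $Y_j$, in polynomial time per level. With $F_0$ the identity and $F_j=f_j\circ F_{j-1}$, they satisfy, for all $j\ge1$:*

*(a) $d(v,F_j(v))\le9K^j$ for every $v$;*

*(b) if $d(u,v)\le K^j$, then $F_{j-1}(u)$ is below $F_j(v)$;*

*(c) $\sum_{z\text{ below }y}\omega_{j-1}(z)\le\omega_j(y)$ for every $y\in Y_j$.*

By (c), at most $n^2$ chains descend from a landmark, however many levels there are. Overlapping hierarchies of polynomial size go back to the multi-embeddings of Bartal and Mendel (2004). Proposition 1 is a variant of the hierarchical nets of Ebrahimnejad and Lee (2022), and we claim no novelty for its idea.

### Finding Seams

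Counting single chains is not enough, since our tests involve many neighboring intervals. Our new ingredient is to let the labels themselves decide where a route is split.

**Definition 3 (Labeling System)** *A labeling system is defined on the complete ordered $K$-ary tree with levels $0$ (the leaves) through $J\ge1$. It has an alphabet $\Sigma_j$ for each level, vertical relations $\mathcal V_{j,k}\subseteq\Sigma_j\times\Sigma_{j-1}$ for $0\le k<K$, and horizontal relations $\mathcal H_j\subseteq(\Sigma_j\cup\{\#\})^2$. A labeling is valid iff each level-$j$ node and its $k$-th child satisfy $\mathcal V_{j,k}$, and consecutive labels of level $j$, padded with $\#$ at both ends, satisfy $\mathcal H_j$.*

The horizontal relations also apply to consecutive nodes that are not siblings.

**Proposition 2** *Suppose that each alphabet has at most $M$ labels and that each label $\sigma$ has a weight $W(\sigma)\in[1,M]$. Suppose also that each $\sigma\in\Sigma_j$, $j\ge1$, has a pointer $p(\sigma)\in\{0,\ldots,K-1\}$ such that*
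$$\sum_{\sigma':\,(\sigma,\sigma')\in\mathcal V_{j,p(\sigma)}}W(\sigma')\le W(\sigma).\tag{1}$$
*Then one can construct, in time $(2JM)^{O(K)}$, an acyclic grammar whose parse trees correspond one-to-one with the valid labelings. Each parse tree yields the leaf labels of its labeling.*

The grammar splits a labeling along *seams*, the paths obtained by following pointers. In our application, a label describes a block of intervals, and its weight is the product of their weights. A child block refines one $K$-th of these intervals into $K$ pieces each, so it uses each of their weights $K$ times. We point to the part with the least product. The $K$-th power of that product is at most the weight of the whole block, which gives (1). Since the pointer is a function of the label, this choice creates no ambiguity.

### From Grammars to Circuits

The two propositions yield a grammar for routes. We state it in a form that also allows one-way streets and other metrics, such as straight-line distance.

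**Proposition 3** *Consider a directed multigraph with positive rational arc lengths and size $N$, and any rational metric $d$ on its nodes with $d(u,v)\le\ell(e)$ for each arc $e$ from $u$ to $v$. Measure stretch using $d$. For nodes $s\ne t$, $\alpha\ge1$ and $0<\varepsilon\le1$, one can construct an acyclic unambiguous grammar of size $(N/\varepsilon)^{O(\alpha/\varepsilon)}$ whose words are $s$–$t$ walks of stretch at most $(1+\varepsilon)\alpha$, and include all those of stretch at most $\alpha$. The time is polynomial in this bound and in the length of the input.*

**Proposition 4** *Suppose that each parse tree of an acyclic grammar of size $S$ yields a route, and that distinct parse trees yield distinct edge sets. Then these routes are the models of a route circuit of size $O(S|E|)$, constructible in polynomial time.*

Appendix A proves the four propositions and Theorem 1.

## 4 A Tractable Class of Route Choice Models

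We next consider a distribution whose definition does not mention stretch. The *logit model* with parameter $\theta>0$ gives each $s$–$t$ route $\pi$ the probability
$$Pr(\pi)=e^{-\theta\ell(\pi)}/Z,$$
where $Z$ sums over all simple $s$–$t$ routes. In statistical physics, $Z$ is the two-point function of the self-avoiding walk.

**Theorem 2** *Let $0<\kappa\le1$ and $0<\eta\le1/2$. Suppose we are given $\chi\ge1$ with*
$$\sum_{\rho}e^{-(1-\kappa)\theta\ell(\rho)}\le\chi,\tag{2}$$
*where $\rho$ ranges over all routes of the map, each in both directions. Then there is a route circuit of size $(N\chi/\eta)^{O(1/\kappa^2)}$ whose models are $s$–$t$ routes of total probability at least $1-\eta$. It can be constructed deterministically, in time polynomial in this bound and in the length of the input.*

Appendix B gives the proof. Let $\mathcal F$ be the set of models. Assign $e^{-\theta\ell(e)}$ to each positive literal and $1$ to each negative literal, and evaluate the circuit with sums and products. The result lies between $(1-\eta)Z$ and $Z$. Normalizing the inputs of each or-gate gives exactly $Pr(\cdot\mid\mathcal F)$, which is within total variation distance $\eta$ of the logit model.

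We thus have a fully polynomial approximation scheme when $\kappa$ is constant and $\chi$ is polynomial, which we call the *subcritical* case. For example, take unit lengths and maximum degree $D\ge2$. There are at most $2n(D-1)^h$ directed routes with $h$ edges. Hence, for every fixed $\theta>\ln(D-1)$, condition (2) holds with constant $\kappa$ and $\chi=2n^2$.

## 5 Learning Route Distributions

As with PSDDs, determinism gives parameter estimates in closed form. Suppose that an or-gate has $k$ inputs, that $m_g$ training routes reach it, and that $m_i$ of them choose input $i$. Laplace smoothing assigns this input the parameter $(m_i+1)/(m_g+k)$. Since our circuit loses no route of $\mathcal R_\alpha$, the standard analysis of this estimator now bounds the test likelihood.

**Theorem 3** *Let $C$ be the circuit of Theorem 1, let $P$ be any distribution on $\mathcal R_\alpha$, and let $\hat P$ be learned from $m$ independent samples of $P$ by Laplace smoothing. Let $Q$ be any distribution over all routes that has the form $Q(\pi)=c_{st}\prod_{e\in\pi}q_{st}(e)$, where $s,t$ are the endpoints of $\pi$ and all factors are positive. Then*
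$$\mathbb E\,\mathrm{KL}(P\,\|\,\hat P)\le\mathrm{KL}(P\,\|\,Q)+\frac{|C|}{m+1}.$$

Appendix C gives the proof. For fixed $\alpha$, polynomially many samples therefore suffice to compete with every logit model, including those whose normalizing constants are intractable.

## 6 Lower Bounds

We now show that Theorem 1 cannot be achieved with a fixed hierarchy, with a sublinear exponent, or without the slack $\varepsilon$.

**Fixed Hierarchies.** If a unit grid is split recursively into rectangles, no shortest path re-enters a region. The theorem of Shen et al. (2019) then gives a polynomial PSDD containing $\mathcal R_1$. This fails for every constant stretch above $1$.

**Theorem 4** *Consider the $\sqrt n\times\sqrt n$ grid with unit lengths, and let $0<\varepsilon\le1$. For every vtree, there is a set of at least $2^{\varepsilon n^{1/4}/50}$ routes in $\mathcal R_{1+\varepsilon}$ with the following property. If a circuit $C$ is structured by this vtree and all its models are routes, then only $O(n^2|C|)$ routes of the set are models of $C$.*

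In particular, a PSDD that is supported on routes, and is positive on $\mathcal R_{1+\varepsilon}$, has size $\Omega(2^{\varepsilon n^{1/4}/50}/n^2)$. This covers the joint PSDD of any hierarchical map, even if regions may be re-entered. Separations between structured and unstructured circuits are known for other functions; see (Pipatsrisawat and Darwiche 2010) and, for probabilistic circuits, (Zhao et al. 2026). Theorem 4 holds for every choice of which additional routes to keep.

**The Exponent.** The next bound does not assume determinism.

**Theorem 5** *There are constants $c,\alpha_0>0$ and an infinite family of maps, with unit lengths and constant degree, for which the following holds. For each fixed $\alpha\ge\alpha_0$ and each large enough map in the family, any decomposable circuit whose models are routes and include $\mathcal R_\alpha$ has size at least $n^{c\alpha}$.*

Appendix D proves both theorems.

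**The Slack.** Counting the $s$–$t$ routes of $\mathcal R_2$ exactly is #P-hard. We reduce from counting the subsets of positive integers $a_1,\ldots,a_k$ whose sum is at most $B$, where $0\le B\le A=\sum_i a_i$. Form a chain from $s$ to $t$ whose $i$-th link has two parallel edges, of lengths $A$ and $A+a_i$. Add an edge from $s$ to $t$ of length $(kA+B)/2$, which is a shortest path.

A route along the chain that is longer than $kA+B$ has stretch above $2$. Otherwise, each of its sub-routes is at most twice as long as the added edge, and at most twice the distance along the chain, so the stretch is at most $2$. The number of routes is thus one more than the number of subsets. Hence, a polynomial-time version of Theorem 1 with $\varepsilon=0$ would imply $\mathrm{FP}=\#\mathrm P$.

## 7 Conclusion

We showed that on every map, all routes of bounded stretch fit in a circuit of polynomial size that contains only simple routes and supports exact inference and closed-form learning. The exponent is optimal up to a constant factor. The circuit must adapt its decomposition to the route, since any single vtree needs exponential size already on a grid. The same construction approximates subcritical logit models over all simple routes. It remains open to reduce the constants to a practical range, and to handle stretch measured by strongly asymmetric distances.

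## A Proof of Theorem 1

### Proof of Proposition 1

Let $B(v,r)$ denote a closed ball. Put $r_0=0$ and $r_j=4K^j$ for $j\ge1$.

For $j\ge1$, scan the points in nonincreasing order of $|B(v,r_j)|$. Add $v$ to $Y_j$ if $B(v,r_j)$ is disjoint from the radius-$r_j$ balls of the points already added. Let $f_j(v)$ be the first added point whose ball meets $B(v,r_j)$. It was scanned no later than $v$, so
$$d(v,f_j(v))\le2r_j,\qquad|B(v,r_j)|\le|B(f_j(v),r_j)|.\tag{3}$$
Part (a) follows, as $2(r_1+\cdots+r_j)\le9K^j$.

Define $\omega_j(y)=|B(y,r_j)|\cdot|B(y,3r_j)|$. Say that $z\in Y_{j-1}$ is below $y\in Y_j$ iff
$$B(z,3r_{j-1})\subseteq B(y,3r_j)\quad\text{and}\quad|B(z,3r_{j-1})|\le|B(y,r_j)|.$$
The balls $B(z,r_{j-1})$ with $z\in Y_{j-1}$ are disjoint. Hence
$$\sum_{z\text{ below }y}\omega_{j-1}(z)\le|B(y,r_j)|\sum_{z\text{ below }y}|B(z,r_{j-1})|\le\omega_j(y),$$
which is (c).

For (b), let $z=F_{j-1}(u)$, $x=F_{j-1}(v)$ and $y=f_j(x)$. By (a), $d(z,x)+3r_{j-1}\le K^j+30K^{j-1}\le r_j$. Thus $B(z,3r_{j-1})\subseteq B(x,r_j)$. By (3), the latter ball lies in $B(y,3r_j)$ and has at most $|B(y,r_j)|$ points. ∎

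### Proof of Proposition 2

A *seam* of level $j$ is a sequence $a=(\sigma_j,\ldots,\sigma_0)$ with $(\sigma_i,\sigma_{i-1})\in\mathcal V_{i,p(\sigma_i)}$ for $1\le i\le j$. Its *top* is $\sigma_j$, and its *tail* is $a^-=(\sigma_{j-1},\ldots,\sigma_0)$. By (1) and induction on $j$, at most $W(\sigma)$ seams have top $\sigma$. Each level therefore has at most $M^2$ seams, which we list bottom-up. We add a dummy seam $\#$ at each level, with top and tail $\#$.

Create a nonterminal $[a,b]_j$ for each pair of level-$j$ seams, not both dummy, whose tops satisfy $\mathcal H_j$. The start symbol rewrites to $[\#,a]_J[a,\#]_J$, for each $a$ such that both exist. The nonterminal $[a,b]_0$ rewrites to the top of $a$, or to the empty word if $a=\#$. For $j\ge1$, include every rule
$$[a,b]_j\to[a^-,c_1]_{j-1}\,[c_1,c_2]_{j-1}\cdots[c_q,b^-]_{j-1}$$
whose nonterminals exist, where $c_1,\ldots,c_q$ are non-dummy seams whose tops are, in order:

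- children of the top of $a$, one for each position after its pointer;
- children of the top of $b$, one for each position before its pointer.

Each child must satisfy the vertical relation for its position. A dummy seam contributes no children, and when $q=0$ the right side is $[a^-,b^-]_{j-1}$. Since $q\le2K-2$, the size and time bounds follow.

Given a valid labeling, assign to each tree node the seam obtained by following pointers from it. The pairs of consecutive seams on each level form a parse tree.

Conversely, take a parse tree. By downward induction, its level-$j$ nonterminals read $[\#,a_1]_j[a_1,a_2]_j\cdots[a_h,\#]_j$. The two rules on either side of $a_i$ together give it exactly $K$ children. Their tops satisfy the vertical relations, and the child at the pointer is $a_i^-$. The tops therefore form a valid labeling. By upward induction, each $a_i$ is the seam obtained by following pointers in this labeling. The two correspondences are thus mutually inverse, and the yield is the row of leaf labels. ∎

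### Proof of Proposition 3

Put $\delta=\varepsilon/3$, $\alpha'=(1+\delta)\alpha$ and $w=K\lceil80\alpha/\delta\rceil$. Scale $\ell$ and $d$ so that the shortest arc has length $2/\delta$. Let $J$ be least such that $K^J\ge2n\max_e\ell(e)+2$. Then $J=O(\log(n\Delta/\varepsilon))$. Time runs over the integers $0,\ldots,wK^J-1$. This range is never enumerated by the algorithm.

**The clock.** For an arc $e$, let $g_e\ge1$ be the largest power of $K$ that is at most $\delta\ell(e)/2$. Let $c_e=\lceil\ell(e)/g_e\rceil+1=O(1/\varepsilon)$. A traversal of $e$ that begins at time $\tau$ will end at the $c_e$-th multiple of $g_e$ greater than $\tau$. Its duration is between $(c_e-1)g_e$ and $c_eg_e$, so
$$\ell(e)\le\text{duration}\le(1+\delta)\ell(e).\tag{4}$$

We implement this with the *states* $\mathsf{start}$, $\mathsf{done}$, and $(e,q)$ for $0\le q\le c_e$. Their number is $\Lambda=O(N/\varepsilon)$. The state $\mathsf{start}$ is a *stop* located at $s$, and $(e,0)$ is a stop located at the head of $e$. The transitions from time $\tau-1$ to time $\tau$ are as follows:

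- A state $(e,q)$ with $q\ge1$ becomes $(e,q-1)$ if $g_e$ divides $\tau$, and is otherwise unchanged.
- From a stop at $v$, we choose an arc $e$ leaving $v$ and move as if from $(e,c_e)$. If $v=t$, we may instead move to $\mathsf{done}$.
- The state $\mathsf{done}$ is unchanged.

A *schedule* assigns a state to each time, obeys these transitions, begins with $\mathsf{start}$ and ends with $\mathsf{done}$. Schedules correspond one-to-one with $s$–$t$ walks of duration at most $wK^J-2$, and these include all simple $s$–$t$ paths. By (4), the distance between two stops is at most the time between them.

The *tag* of time $\tau$ is the largest $i\le J$ such that $K^i$ divides $\tau$. The transitions depend on $\tau$ only through its tag.

**Cells.** A level-$j$ *cell* is a time interval $[iK^j,(i+1)K^j)$. For $j\ge1$ it has $K$ child cells. Under a schedule, a cell is *occupied* if it contains a stop, and *vacant* otherwise. Its *true label* consists of the tag of its first time, together with:

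- its first state, if $j=0$ or the cell is vacant;
- the landmark $F_j(v)$, where $v$ is the location of its first stop, if $j\ge1$ and the cell is occupied.

A *label* of level $j$ is any pair of this type, whether or not it comes from a schedule. Each label is recognizably occupied or vacant. The *position* of an occupied label is its landmark or, at level $0$, the location of its stop.

For a label $\lambda$ of level $j\ge1$ and $0\le k<K$, we define the set $\mathrm{Ch}_k(\lambda)$ of permitted labels for child $k$. All of them have the tag of $\lambda$ if $k=0$, and the tag $j-1$ otherwise. In addition:

- If $\lambda$ is vacant with state $\mathsf{done}$, the child has state $\mathsf{done}$.
- If $\lambda$ is vacant with state $(e,q)$, the child has state $(e,\,q-\lfloor kK^{j-1}/g_e\rfloor)$. The set is empty if this counter is not positive.
- If $\lambda$ is occupied with landmark $y$, the child is either vacant, or occupied with a position below $y$.

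True labels obey these conditions. In the second case, the floor counts the multiples of $g_e$ that come after the first time of the cell, up to the first time of the child. In the third case, any two stops of the cell are within distance $K^j$, so Proposition 1(b) applies.

Give a label the weight $u(\lambda)=1$ if it is vacant or of level $0$. Give it the weight $u(\lambda)=j\Lambda\,\omega_j(y)$ if it has level $j\ge1$ and landmark $y$. Then
$$\sum_{\lambda'\in\mathrm{Ch}_k(\lambda)}u(\lambda')\le u(\lambda).\tag{5}$$
Indeed, the tag of the child is determined. A vacant $\lambda$ permits at most one label. For occupied $\lambda$, the sum is at most $\Lambda$ if $j=1$. If $j\ge2$, it is at most $\Lambda+(j-1)\Lambda\omega_j(y)$, by Proposition 1(c).

**The labeling system.** Divide the cells of each level into consecutive *blocks* of $w$ cells. The blocks form a complete $K$-ary tree with levels $0,\ldots,J$. A block label is a $w$-tuple of cell labels, which we divide into $K$ consecutive *parts* of length $w/K$. The $k$-th child block covers the same times as the $k$-th part. We impose three constraints.

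1. For each cell label $\lambda$ of level $j\ge1$, its children satisfy $\lambda_k\in\mathrm{Ch}_k(\lambda)$. If $\lambda$ is occupied, then some child is occupied, and the landmark of $\lambda$ is $f_j$ applied to the position of the first occupied child.
2. All tags in the root block equal $J$. At level $0$, the first state is $\mathsf{start}$, the last is $\mathsf{done}$, and consecutive states obey the transitions given by their tags.
3. Consider two occupied level-$j$ cells in the same block or in consecutive blocks. Let their positions be $y,y'$, and let their first times differ by $T$. We require $T\le\alpha'd(y,y')$ if $j=0$, and $T\le\alpha'(d(y,y')+19K^j)$ if $j\ge1$.

Constraint 1 relates a block to one child block at a time. The other constraints concern one block, two consecutive blocks, or the end of a row. They thus define a labeling system, in which the single-block conditions restrict the alphabets.

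Let $W(\sigma)$ be the product of the weights of the cell labels in $\sigma$. Let $p(\sigma)$ be the first part whose product of weights is least, and call this product $\Pi$. By (5),
$$\sum_{\sigma':\,(\sigma,\sigma')\in\mathcal V_{j,p(\sigma)}}W(\sigma')\le\prod_{\lambda\text{ in part }p(\sigma)}\ \prod_{k=0}^{K-1}\ \sum_{\lambda'\in\mathrm{Ch}_k(\lambda)}u(\lambda')\le\Pi^K\le W(\sigma).$$
The alphabets have size at most $((J+1)(\Lambda+n))^w$, and the weights are at most $(J\Lambda n^2)^w$. Proposition 2 therefore gives a grammar of size $(N/\varepsilon)^{O(\alpha/\varepsilon)}$. In this grammar, replace each leaf block by the sequence of arcs $e$ whose stops $(e,0)$ occur in it.

**Unambiguity.** Consider a valid labeling. Its tags are true by downward induction, so its bottom row is a schedule. By Constraint 1 and upward induction, all its labels are the true labels of this schedule. The grammar outputs the corresponding walk, and this walk determines the schedule. Hence each word has one parse tree.

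**Every walk of stretch at most $\alpha$ is generated.** Such a walk is simple, so it has a schedule. Its true labels satisfy Constraints 1 and 2. For Constraint 3, let the first stops of the two cells be at nodes $v,v'$ and times $\tau<\tau'$. By (4), $\tau'-\tau\le\alpha'd(v,v')$, which settles $j=0$. For $j\ge1$, Proposition 1(a) gives
$$T\le\tau'-\tau+K^j\le\alpha'(d(y,y')+18K^j)+K^j\le\alpha'(d(y,y')+19K^j).$$

**Every generated walk has stretch at most $(1+\varepsilon)\alpha$.** Take any two stops, at nodes $v,v'$ and times $\tau<\tau'$. Let $j$ be the lowest level at which these times lie in the same block or in consecutive blocks. If $j=0$, then $\tau'-\tau\le\alpha'd(v,v')$.

Otherwise, a whole level-$(j-1)$ block lies between them, so $\tau'-\tau>wK^{j-1}\ge80\alpha K^j/\delta$. In particular, the two stops lie in different level-$j$ cells. Each stop is within distance $10K^j$ of the landmark of its cell. Constraint 3 gives
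$$\tau'-\tau\le T+K^j\le\alpha'd(v,v')+40\alpha'K^j\le\alpha'd(v,v')+\frac{\delta}{1+\delta}(\tau'-\tau),$$
where the last step uses $(1+\delta)^2\le2$.

In both cases, $\tau'-\tau\le(1+\delta)^2\alpha\,d(v,v')\le(1+\varepsilon)\alpha\,d(v,v')$. By (4), the length traveled between the two stops is at most $\tau'-\tau$. ∎

### Proof of Proposition 4 and Theorem 1

Delete all nonterminals and rules that occur in no complete parse tree. For a symbol $X$, let $E_X$ be the set of edges that occur in some word derived from $X$. In a rule $X\to X_1\cdots X_k$, the sets $E_{X_i}$ are disjoint. Otherwise, we could expand two of the symbols so that both use the same edge, and complete the result to a parse tree whose word is not a route.

Represent a terminal by its positive literal. Represent the rule above by the and-gate of $X_1,\ldots,X_k$ and the negative literals of $E_X\setminus\bigcup_iE_{X_i}$, where an empty and-gate is true. Represent $X$ by the or-gate of its rules. At the output, conjoin the negative literals of all remaining edges.

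This circuit is smooth and decomposable, and has size $O(S|E|)$. By induction, the models of gate $X$ are the edge sets of the words derived from $X$. If two rules for $X$ shared a model, then two complete parse trees would share an edge set. The circuit is therefore deterministic, which proves Proposition 4.

For Theorem 1, replace each edge by two opposite arcs, and order the nodes. Apply Proposition 3 to each pair $s<t$, and join these grammars under a new start symbol, keeping their nonterminals separate. Every word has finite stretch, so it is a route. The edge set of a route determines $s$, $t$ and the word. Proposition 4 now applies. ∎

## B Proof of Theorem 2

Decreasing $\kappa$ by at most half preserves (2), so we may assume that it is rational. Let $\alpha=1/\kappa$, and choose a rational $\beta$ with $\ln(\chi/\eta)\le\theta\kappa\beta\le\ln(\chi/\eta)+1$. Call an $s$–$t$ route $\pi$ *good* if $\ell(\pi[u,v])\le\alpha\,d(u,v)+\beta$ for each of its sub-routes $\pi[u,v]$.

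**Good routes have probability at least $1-\eta$.** Suppose that $\pi$ violates the inequality at $u,v$, and let $\gamma$ be a shortest path from $u$ to $v$. Let $a$ and $b$ be the first and last nodes of $\pi$ that lie on $\gamma$. Replace $\rho=\pi[a,b]$ by the portion of $\gamma$ between $a$ and $b$. The result $\pi'$ is a simple $s$–$t$ route.

Since $\rho$ contains $\pi[u,v]$ and $d(a,b)\le d(u,v)$, we have $\ell(\rho)>\alpha d(a,b)+\beta$. Therefore
$$\ell(\pi)-\ell(\pi')=\ell(\rho)-d(a,b)>(1-\kappa)\ell(\rho)+\kappa\beta.$$
The pair $(\pi',\rho)$ determines $\pi$. Summing over all pairs and using (2), the routes that are not good have total weight at most $Z\chi e^{-\theta\kappa\beta}\le\eta Z$.

**Removing the additive term.** By (2), at most $\chi e^{\theta r}$ directed routes have length at most $r$. They can be listed by depth-first search.

A *piece* is a directed route whose length, without its last edge, is less than $\beta$. A piece is *full* if its whole length is at least $\beta$. Each directed route factors uniquely into pieces, all of which are full except possibly the last. There are at most $N(n+\chi e^{\theta\beta})$ pieces.

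Form a directed multigraph $G'$ on $V$, with an arc of length $\ell(\rho)+\beta$ for each piece $\rho$. Use the metric $d'(u,v)=d(u,v)+\beta$ for $u\ne v$. The hypothesis of Proposition 3 holds. The ratio between arc lengths is at most $n\Delta$, so $G'$ has size $(N\chi/\eta)^{O(1/\kappa)}$.

Consider a run of consecutive pieces of a good route, from $u$ to $v$, with original length $x$. It has at most $x/\beta+1$ pieces. Its length in $G'$ is thus at most $2x+\beta\le3\alpha\,d'(u,v)$. Apply Proposition 3 with stretch $3\alpha$ and $\varepsilon=1$. We obtain a grammar of size $(N\chi/\eta)^{O(1/\kappa^2)}$ that generates the factorization of every good route. All its words have stretch at most $6\alpha$ in $G'$.

**Removing loops.** Expand a generated word into a walk of $G$, and suppose that it visits some node twice. For each of the two visits, take the latest piece boundary at or before it. This boundary is less than $\beta$ earlier along the walk. The two boundaries are different, since pieces are simple, and their $d'$-distance is less than $3\beta$. The two visits are therefore less than $18\alpha\beta+\beta\le19\alpha\beta$ apart along the walk.

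Consider a deterministic automaton that reads pieces, processing their edges one at a time. It stores the longest suffix of the expanded walk that has length at most $19\alpha\beta$. It rejects if an edge returns to a node of this suffix. With one more bit, it also rejects if any piece follows a piece that is not full. The automaton has $O(n+\chi e^{19\alpha\beta\theta})=(N\chi/\eta)^{O(1/\kappa^2)}$ states.

Make the rules of the grammar binary, and intersect it with the automaton by the product construction (Bar-Hillel, Perles, and Shamir 1961). This has polynomial cost, and preserves unambiguity because the automaton is deterministic. Each remaining word is the unique factorization of a simple route, and all good routes remain. Replace each piece by its edges and apply Proposition 4. ∎

## C Proof of Theorem 3

Write $Pr_\phi$ for the distribution with parameters $\phi$. By decomposability, a certificate reaches a gate that mentions a variable at most once. An or-gate of our circuit that mentions no variable has just one input, by determinism, and can be ignored.

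Let $p_g$ be the probability under $P$ of reaching or-gate $g$, and let $\phi_g^*$ be the conditional distribution of the input chosen there (arbitrary if $p_g=0$). Expanding the logarithm of the product along a certificate gives
$$\mathrm{KL}(P\,\|\,Pr_\phi)=\mathrm{KL}(P\,\|\,Pr_{\phi^*})+\sum_gp_g\,\mathrm{KL}(\phi^*_g\,\|\,\phi_g).\tag{6}$$
In particular, $\phi^*$ is optimal. The sub-circuits for different pairs of endpoints share no or-gates, so $Q(\cdot\mid\mathcal F)$ equals some $Pr_\phi$, by the normalization described in Section 4. Since $P$ is supported on $\mathcal F$, the first term on the right of (6) is at most $\mathrm{KL}(P\,\|\,Q)$.

A binomial variable $X$ with parameters $h$ and $p>0$ satisfies $\mathbb E[1/(X+1)]\le1/((h+1)p)$. Suppose that $g$ has $k_g$ inputs, and condition on the number $m_g$ of samples that reach it. By this bound and Jensen's inequality, the expected value of $\mathrm{KL}(\phi_g^*\,\|\,\hat\phi_g)$ is at most
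$$\ln\frac{m_g+k_g}{m_g+1}\le\frac{k_g}{m_g+1}.$$
The same binomial bound gives $\mathbb E[p_g/(m_g+1)]\le1/(m+1)$. Substituting into (6) and using $\sum_gk_g\le|C|$ completes the proof. ∎

## D Proofs of Theorems 4 and 5

Color each edge red or blue. A *rectangle* is a family $\{a\cup b:a\in\mathcal A,\ b\in\mathcal B\}$, where $\mathcal A$ consists of red edge sets and $\mathcal B$ of blue edge sets. We use two known facts (Pipatsrisawat and Darwiche 2010; Bova et al. 2016).

- **(R1)** If $C$ is structured and the red edges are the variables under a node of its vtree, then the models of $C$ are a union of $O(|C|)$ rectangles.
- **(R2)** If $C$ is decomposable and the red edges are the variables under a gate $g$, then the models that have a certificate through $g$ form a rectangle.

For an edge set $a$, let $\partial a$ be its set of odd-degree nodes. Suppose that all members of a nonempty rectangle are routes, and fix $b\in\mathcal B$. For each $a\in\mathcal A$, the symmetric difference of $\partial a$ and $\partial b$ is a pair of endpoints. This gives a third fact.

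- **(R3)** In a rectangle of routes, $\partial a$ takes at most $n^2$ values.

### Proof of Theorem 4

Let $m=\sqrt n\ge2$. Choose a vtree node that has between one third and two thirds of the edges, and color these edges red. Call a unit square *mixed* if it has edges of both colors.

**There are at least $m/10$ mixed squares.** Suppose not. Then more than $0.9m-1$ rows of squares have no mixed square, and the same holds for columns. Each such row or column is monochromatic, since adjacent squares share an edge. They all have the same color, since rows cross columns. This color then has more than $2m(0.9m-1)$ of the $2m(m-1)$ edges, which exceeds two thirds.

Name each square by its lower-left corner $(x,y)$. By the Erdős–Szekeres theorem, after reflecting the grid if necessary, there is a sequence of at least $\sqrt{m/10}$ distinct mixed squares along which both coordinates are nondecreasing. Put $h=\lceil6/\varepsilon\rceil$ and keep every $(2h+1)$-th square, starting with the first. As $2h+1\le15/\varepsilon$, we keep $k\ge\varepsilon\sqrt m/50$ squares $(x_i,y_i)$. The sum $x_i+y_i$ increases by at least $2h+1$ from each to the next, so these squares share no nodes.

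**The routes.** Cross square $i$ from $(x_i,y_i)$ to $(x_i+1,y_i+1)$ in either of the two possible ways. Then follow a fixed connector to $(x_{i+1},y_{i+1})$:

- If both coordinates increase between the squares, use only up and right steps.
- If $x_{i+1}=x_i$, go up, inserting one left step that has at least $h$ up steps on each side.
- If $y_{i+1}=y_i$, go right, inserting one down step in the same way.

This gives $2^k$ walks. Consider a sub-walk with $L$ steps, of which $q$ go left or down. If $q=0$, it is a shortest path. If $q\ge1$ and $L\le h$, it lies within one connector and is again a shortest path. Otherwise, $q\le1+L/(2h)\le3L/(2h)$, and its endpoints are at distance at least
$$L-2q\ge(1-\varepsilon/2)L\ge L/(1+\varepsilon).$$
All $2^k$ walks thus belong to $\mathcal R_{1+\varepsilon}$.

Let $a$ be the red part of such a route. Switching sides at square $i$ toggles, in $\partial a$, the nodes that have odd red degree within that square. There is such a node, because the square is mixed. As the squares share no nodes, the $2^k$ routes have distinct values of $\partial a$. The theorem follows from (R1) and (R3). ∎

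### Proof of Theorem 5

For each prime $p\equiv1\pmod4$, there are infinitely many connected $(p+1)$-regular graphs of girth at least $\frac23\log_pn$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda=2\sqrt p/(p+1)$ (the non-bipartite case of Lubotzky, Phillips, and Sarnak 1988). On such a graph, a simple random walk with a uniform start satisfies
$$Pr(v_i\in U\text{ for all }i\in I)\le(|U|/n+\lambda)^{|I|-1}\tag{7}$$
for each node set $U$ and nonempty set of times $I$ (Hoory, Linial, and Wigderson 2006, Section 3). Put $\gamma=1/100$, and fix $p\ge29$ so large that $\lambda\le0.1$ and $(2\lambda)^\gamma\le1/4$.

**Many walks have small stretch.** Let $h=\lfloor\frac13\log_pn\rfloor-1$ and $L=\lfloor\alpha h/2\rfloor$. Consider a uniform non-backtracking walk $v_0,\ldots,v_L$. By the girth bound, its sub-walks of at most $h$ steps are shortest paths.

If $k-i>h$, the pair $i,k$ violates stretch $\alpha$ only if $d(v_i,v_k)<h/2$. Given the walk up to time $k-h$, the node $v_k$ is uniform over $p^h$ distinct nodes. At most $3p^{h/2}$ nodes lie within distance $h/2$ of $v_i$. The probability of any violation is thus at most $3L^2p^{-h/2}$, which is below $1/2$ for large $n$. Hence a *simple* random walk of $L$ steps traces a member of $\mathcal R_\alpha$ with probability at least
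$$\tfrac12\big(p/(p+1)\big)^L\ge\tfrac12\,2^{-0.05L}.\tag{8}$$

**Covering by rectangles.** Smooth the circuit $C$ over all edge variables and make its and-gates binary. The result has $O(n|C|)$ gates. Given a model with $L$ edges, descend along a certificate, moving at each and-gate to an input that has the most edges of the model. We reach a gate that has between $L/3$ and $2L/3$ of these edges. Call the model *balanced* in the rectangle given by (R2) for this gate.

Split each such rectangle according to the value of $\partial a$. By (R3), we obtain $O(n^3|C|)$ rectangles, each with its own coloring and a fixed set $D=\partial a$. Every model with $L$ edges is a balanced member of one of them. We claim that a simple random walk traces a balanced member of a given rectangle with probability $O(2^{-0.15L})$.

*Case 1: $|D|\ge\gamma L$.* Each member visits all nodes of $D$, so we may assume $|D|\le L+1$. Sum (7) over the possible sets of visiting times. For large $n$, the probability is at most $2^{L+1}(2\lambda)^{\gamma L-1}=O(2^{-L})$.

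*Case 2: $|D|<\gamma L$.* Let $U_{\rm red}$ be the set of nodes that have degree two in some $a\in\mathcal A$. Define $U_{\rm blue}$ in the same way from $\mathcal B$. These sets are disjoint, since no route has a node of degree four. One of them, say $U$, has at most $n/2$ nodes.

A member changes color only at nodes of $D$. There are thus at most $2\cdot2^{H(\gamma)L}$ possible color sequences, where $H$ is the binary entropy and $H(\gamma)<0.081$. In a balanced sequence, the color of $U$ has at least $L/3$ edges, in at most $\gamma L+1$ runs. At least $(1/3-\gamma)L-1$ times are interior to these runs, and at each of them the walk must be in $U$. By (7), the probability is at most
$$2\cdot2^{0.081L}\cdot0.6^{(1/3-\gamma)L-2}=O(2^{-0.15L}).$$

This proves the claim. Comparing it with (8) gives $n^3|C|=\Omega(2^{0.1L})$. Since $L=\Theta(\alpha\log n)$, we obtain $|C|\ge n^{c\alpha}$ for suitable constants $c$ and $\alpha_0$. ∎
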